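\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\proof}{\noindent {\bf Proof:}\ \ }
\newcommand{\qed}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}[section]
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\br}{\bar{r}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\diam}{{\rm diam}}
\newcommand{\val}{{\rm val}}

\begin{document}
\title{Fast Rates in Blackwell's Approachability\\ without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blackwell's strategy approaches any B-set, convex or not, at the rate $T^{-1/2}$.
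Using Online Convex Optimization, Shimkin (2015) showed that the rate is $O(\log T/T)$ when the target is convex and has bounded curvature.
We remove the convexity requirement, and determine the optimal dimension-free exponent for B-sets that satisfy an interior $C^{1,\alpha}$ condition, $0<\alpha<1$.
This exponent is $\max\{\alpha,\frac12\}$. Blackwell's own strategy attains it, and we construct finite games in which no strategy does better.
In the plane the answer is different: every such B-set can be approached at the faster rate $T^{-(1+\alpha)/2}$, as can every such convex set in any dimension.
This rate is also optimal. It is obtained by steering toward a rounded version of the target, and Blackwell's strategy can miss it by a polynomial factor.
\end{abstract}

\section{Introduction}

In a repeated game with vector payoffs, a set $S$ is approachable if the agent can drive the average payoff to $S$ whatever Nature does.
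Blackwell \cite{black} gave a geometric sufficient condition for this, and a strategy that converges at the rate $T^{-1/2}$.
The sets that satisfy his condition are called {\em B-sets}. They include all approachable closed convex sets, and a general closed set is approachable exactly when it contains one \cite{Hou,Spinat}.

A second route to approachability goes through no-regret learning \cite{ABH}.
Shimkin \cite{Shimkin} applied Online Convex Optimization (OCO) to the support function of the target, and showed that regret $a(T)$ yields the rate $a(T)/T$ (Proposition 5 of the arXiv version).
From the identification of Blackwell's strategy with Follow the Leader he then obtained a dimension-free rate of $O(\log T/T)$, for compact convex targets with a Lipschitz outer normal (Proposition 7 there).
Both arguments rest on convex duality. So do later refinements of the reduction, such as \cite{Dann,Kwon}.
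Perchet and Mannor \cite{PM} gave conditions for the rate $1/T$, which involve the game as well as the target.
We know of no earlier improvement on $T^{-1/2}$ for non-convex B-sets that depends on the shape of the target alone.

This paper gives such improvements and finds their limits.
We assume only that $S$ is smooth {\em from the inside}, with a H\"older exponent $\alpha$. Thus $S$ may be unbounded and may have re-entrant corners. The case $\alpha=1$ is the interior ball condition, which covers the targets of \cite{Shimkin}. The rates are as follows.
\begin{center}
\begin{tabular}{l|ccc}
B-sets & $0<\alpha\le\frac12$ & $\frac12<\alpha<1$ & $\alpha=1$\\ \hline
arbitrary & $T^{-1/2}$ & $T^{-\alpha}$ & $\log T/T$\\
planar, or convex & $T^{-(1+\alpha)/2}$ & $T^{-(1+\alpha)/2}$ & $\log T/T$
\end{tabular}
\end{center}
The constants do not depend on the dimension or on the number of actions.
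For $\alpha<1$ every entry is optimal among such bounds, apart from a factor $(\log T)^{3/4}$ in the first row at $\alpha=\frac12$.
The two principal steps are the lower bound for the first row (Theorem \ref{thm:lower}), and a rounding lemma for planar B-sets that gives the second row (Theorem \ref{thm:round}).
The lower bound uses a dimension that grows with $T$. For a fixed dimension $d\ge3$ we do not determine the exponent.

For convex targets, the exponents have counterparts in regret minimization.
Follow the Leader was analyzed on curved decision sets in \cite{Huang} and on uniformly convex ones in \cite{Kerdreux}.
Regret rates between $\log T$ and $\sqrt T$ appear in \cite{ST} for uniformly convex losses and in \cite{Ucal} for proper losses.
The convex case of Theorem \ref{thm:round} is an analogue of these results, which do not address non-convex targets.

Section \ref{sec:model} sets up the model and the smoothness condition.
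Section \ref{sec:oco} gives a version of the OCO reduction for non-convex targets.
Section \ref{sec:black} treats arbitrary B-sets, and Section \ref{sec:round} planar and convex ones. Two lemmas are proved in the Appendix.

{\em Notation:} We write $\|\cdot\|$ for the Euclidean norm, $B_2$ for its closed unit ball, $\dist(r,S)$ for the distance from $r$ to $S$, and $a^+=\max\{a,0\}$. The probability simplex over $I$ is $\Delta(I)$.
Positive constants $c_\alpha,C_\alpha$ depend only on $\alpha$.

\section{Model and Background}\label{sec:model}

\subsection{Approachability}
The agent and Nature have finite action sets $I$ and $J$. The reward $r:I\times J\to\reals^d$ is extended bilinearly to mixed actions.
Let $\cR$ be the convex hull of the rewards and let $D=\diam(\cR)>0$.
At stage $t$ the agent chooses $x_t\in\Delta(I)$ as a function of $j_1,\dots,j_{t-1}$, and Nature chooses $j_t$.
As in \cite{Shimkin}, all results concern the smoothed rewards $r_t=r(x_t,j_t)$ and their average $\br_T=\frac1T\sum_{t\le T}r_t$. Upper bounds hold for every sequence $(j_t)$. Put
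$$\val(u)=\min_{x\in\Delta(I)}\max_{j\in J}\inner{u}{r(x,j)},$$
which is a continuous function of $u$.

Let $S$ be closed and nonempty. A unit vector $u$ is a {\em proximal normal} to $S$ at $c\in S$ if $c$ is a nearest point of $S$ to $c+\delta u$ for some $\delta>0$.

\begin{definition}
$S$ is a {\bf B-set} if $\val(u)\le\inner uc$ whenever $u$ is a proximal normal to $S$ at $c$.
\end{definition}
A closed convex set is a B-set if and only if $\val(u)\le\sup_{s\in S}\inner us$ for all $u$. Equivalently, each $y\in\Delta(J)$ has a response $x$ with $r(x,y)\in S$ \cite{black}.

{\em Blackwell's strategy for $S$} acts as follows at stage $t\ge2$. If $\br_{t-1}\notin S$, it takes a nearest point $c\in S$ and the unit vector $u$ from $c$ toward $\br_{t-1}$, and plays so that $\inner u{r_t-c}\le0$ for every $j_t$. In all other cases its action is arbitrary.
The next lemma is Blackwell's computation.

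\begin{lemma}\label{lem:step}
Let $c\in S$ be nearest to $v=c+\delta u$, where $\delta>0$ and $\|u\|=1$. Let $\inner u{r-c}\le0$, $t\ge1$, and $v'=v+(r-v)/t$. Then
\begin{equation}\label{decomp}
v'=c+z+\tfrac{t-1}{t}\,\delta u,\qquad \inner uz\le0,\quad \|z\|\le\|r-v\|/t .
\end{equation}
Consequently
\begin{equation}\label{square}
t^2\dist(v',S)^2\le(t-1)^2\dist(v,S)^2+\|r-v\|^2 ,
\end{equation}
and \eqref{square} also holds for every $r$ when $v\in S$.
\end{lemma}
\proof Take $z=(r-c)/t$, and note that $\|r-v\|^2=\|r-c\|^2-2\delta\inner u{r-c}+\delta^2\ge\|r-c\|^2$. For \eqref{square}, expand $\|v'-c\|^2$. The case $v\in S$ is immediate. \qed

If $S$ is a B-set, every $v\in\cR$ lies within distance $D$ of $S$, because $\delta\le\inner u{v-r}$ for some $r\in\cR$.
In particular $\dist(\br_1,S)\le D$, and \eqref{square} gives the classical bound $\dist(\br_T,S)\le D/\sqrt T$.

\subsection{Smooth Target Sets}
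We say that $S$ has {\em interior balls of radius $\rho$} if each boundary point of $S$ belongs to a closed ball of radius $\rho$ contained in $S$.
A convex body whose outer normal is $\kappa_0$-Lipschitz has this property with $\rho=1/\kappa_0$ (see \cite{Shimkin,LP}).
The H\"older version, for $0<\alpha<1$ and $\kappa>0$, is the following.

\begin{assumption}\label{ass}
For each $s\in S$ there is a unit vector $n(s)$ such that
$$\inner{n(s)}{z}\le-\kappa\|z\|^{1+\alpha}\quad\Longrightarrow\quad s+z\in S .$$
\end{assumption}
The assumption is preserved under finite unions. If $u$ is a proximal normal at $s$, then
\begin{equation}\label{normal}
u=n(s).
\end{equation}
Otherwise, for small $\tau>0$, the point $s+\tau(u-n(s))$ would lie both in $S$ and in the open ball of radius $\delta$ about $s+\delta u$.

We verify the assumption in examples by the following criterion.

\begin{lemma}\label{lem:level}
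Let $S=\{U\le0\}$ with $U$ continuous. Suppose that for each $X\in S$ there is a vector $P(X)$ with
$$U(X+z)\le U(X)+\min\{\Lambda\|z\|,\ \inner{P(X)}z+C\|z\|^{1+\alpha}\}\qquad(\|z\|\le1),$$
and that $\|P(X)\|\ge c>0$ when $U(X)\ge-\frac12$.
Then Assumption \ref{ass} holds with $\kappa=\max\{1,2\Lambda,C/c\}$, and with $n=P/\|P\|$ on $\partial S$.
\end{lemma}
\proof The inequality $\inner nz\le-\kappa\|z\|^{1+\alpha}$ forces $\|z\|\le\kappa^{-1/\alpha}\le1/\kappa$. If $U(X)<-\frac12$, use the first bound with any $n$. Otherwise use the second with $n=P/\|P\|$. \qed

\section{OCO-Based Approachability without Convexity}\label{sec:oco}

The support function sees only the convex hull of $S$. It can be replaced by an auxiliary reward sequence whose averages stay in $S$.
The resulting scheme combines two known ideas: the response-based algorithm of Bernstein and Shimkin \cite{BS}, and control with a guide \cite{KS}.
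The next lemma expresses the known link between B-sets and viability \cite{AQS}. We include the short proof.

\begin{lemma}\label{lem:guide}
Let $S$ be a B-set, $s\in S$, $y\in\Delta(J)$ and $t\ge1$. Then $((t-1)s+r^*)/t\in S$ for some $r^*\in r(\Delta(I),y)$.
\end{lemma}
\proof The set $C=r(\Delta(I),y)$ is compact and convex, and it meets $\{r:\inner ur\le\val(u)\}$ for every $u$.
Fix $m\ge1$. Put $v_0=s$ and $v_i=v_{i-1}+(c_i-v_{i-1})/((t-1)m+i)$ for $i\le m$, with $c_i\in C$ chosen so that Lemma \ref{lem:step} applies.
Then $v_m\in((t-1)s+C)/t$, and \eqref{square} gives $\dist(v_m,S)\le\diam(C\cup\{s\})/(t\sqrt m)$. Let $m\to\infty$ and use compactness. \qed

\begin{algorithm}[Meta-Algorithm with a Guide]\label{alg:guide}\ \\
Given: a B-set $S$, a point $s_0\in S$, and an online algorithm on $B_2$ with regret at most $a(T)$ for the losses $w\mapsto-\inner w{r-r'}$, $r,r'\in\cR$. At stage $t$:
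\begin{itemize}
\item[1.] Get $w_t$ from the online algorithm. Find a saddle point $(x_t,y_t)$ of the scalar game $\inner{w_t}{r(x,y)}$, with $x$ minimizing.
\item[2.] Choose $r_t^*\in r(\Delta(I),y_t)$ such that $s_t=((t-1)s_{t-1}+r_t^*)/t\in S$.
\item[3.] Play $x_t$, and give the loss $-\inner w{r_t-r_t^*}$ to the online algorithm.
\end{itemize}
\end{algorithm}

\begin{proposition}
Algorithm \ref{alg:guide} guarantees $\dist(\br_T,S)\le a(T)/T$ for all $T$.
\end{proposition}
\proof We have $\inner{w_t}{r_t}\le\val(w_t)\le\inner{w_t}{r_t^*}$. Hence
$$T\|\br_T-s_T\|=\max_{w\in B_2}\sum_{t\le T}\inner w{r_t-r_t^*}\le\sum_{t\le T}\inner{w_t}{r_t-r_t^*}+a(T)\le a(T).$$
\qed

The bound passes to every closed set that contains a B-set. It also holds in any norm, with $B_2$ replaced by the dual ball.
The losses here are linear, however, and make no use of the smoothness of $S$. For fast rates we work with the geometry directly.

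\section{Blackwell's Algorithm on Smooth B-Sets}\label{sec:black}

\subsection{Convergence rates}

\begin{theorem}\label{thm:upper}
Let $S\subset\reals^d$ be a B-set, and let the agent use Blackwell's strategy.
\begin{itemize}
\item[(i)] If $S$ has interior balls of radius $\rho$, then
$$\dist(\br_T,S)\le\frac DT+\frac{D^2}{2\rho}\,\frac{\ln T}T .$$
\item[(ii)] If $S$ satisfies Assumption \ref{ass}, then
$$\dist(\br_T,S)\le\min\Big\{\frac D{\sqrt T},\ \frac DT+\frac{\sqrt2\,\kappa D^{1+\alpha}}{(1-\alpha)\,T^\alpha}\Big\}.$$
\end{itemize}
\end{theorem}
\proof Let $u$ be a proximal normal at $c$, let $\inner uz\le0$, and put $h=\|z\|$. We claim that $\dist(c+z,S)\le\omega(h)$, where $\omega(h)=h^2/(2\rho)$ in case (i) and $\omega(h)=\sqrt2\kappa h^{1+\alpha}$ in case (ii).

In case (i) the interior ball at $c$ must be centered at $c-\rho u$. The distance from $c+z$ to this ball is at most $\sqrt{\rho^2+h^2}-\rho\le h^2/(2\rho)$.
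In case (ii) the claim is trivial if $\kappa h^\alpha\ge1$. Otherwise write $\kappa h^\alpha=\sin\vartheta$ with $\vartheta\in[0,\pi/2)$.
Rotating $z$ toward $-u$ by an angle at most $\vartheta$ gives a vector $z'$ of norm $h$ with $\inner u{z'}\le-h\sin\vartheta$. By \eqref{normal}, $c+z'\in S$. Moreover $\|z-z'\|\le2h\sin(\vartheta/2)\le\sqrt2h\sin\vartheta$. This proves the claim.

If $\br_{t-1}\notin S$, apply the claim to \eqref{decomp}. If $\br_{t-1}\in S$, then $\dist(\br_t,S)\le D/t$. In either case
\begin{equation}\label{rec}
t\,\dist(\br_t,S)\le\max\{D,\ (t-1)\dist(\br_{t-1},S)+t\,\omega(D/t)\}.
\end{equation}
Therefore $T\dist(\br_T,S)\le D+\sum_{t=2}^Tt\,\omega(D/t)$. Bound the sum by an integral, and recall the classical bound $D/\sqrt T$. \qed

For a compact convex target, the bound of \cite[Proposition 7]{Shimkin} is $\kappa_0DL(1+\ln T)/T$, where $L=\sup_{r\in\cR,s\in S}\|r-s\|$.
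Since $D\le2L$ and $\kappa_0L\ge1$, part (i) implies it.

\begin{remark}
The B-set hypothesis cannot be weakened to approachability, although the two coincide for convex sets. See Section \ref{sec:examples}.
\end{remark}

\subsection{A matching lower bound}

We now show that no strategy improves the exponent in part (ii).

\begin{theorem}\label{thm:lower}
Let $0<\alpha<1$ and $T\ge8$. There are a finite game with $D\le3$, in dimension $d=O(T\log T)$, and a compact B-set $S$ that satisfies Assumption \ref{ass} with a universal $\kappa$, with the following property.
For every strategy of the agent, some sequence of Nature's actions gives
$$\dist(\br_T,S)\ \ge\ c_\alpha\cdot
\begin{cases}
T^{-1/2}, & \alpha<\frac12,\\
T^{-1/2}(\ln T)^{-3/4}, & \alpha=\frac12,\\
T^{-\alpha}, & \alpha>\frac12 .
\end{cases}$$
\end{theorem}

The idea is to make the agent guess about $T$ random signs, each at a sharp ridge of $\partial S$ in its own coordinate.
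Smoothness forbids many ridges from being sharp at the same point. We therefore add coordinates that act as clocks, arranged in a binary tree. Advancing a clock blunts the ridges in its left subtree and sharpens those in its right subtree.
The game lets Nature advance the clocks at no expected cost.

\paragraph{Parameters.}
Let $N=2^m$ satisfy $T/8<N\le T/4$. For $0\le n\le m$ define
$$g_n=2^{n(\frac1{2\alpha}-1)},\qquad G=\sum_{n=0}^mg_n^{2/3},\qquad \theta_n=g_n^{1/3}G^{-1/2},$$
$$\gamma=(2TG^{3/2})^{-\alpha},\qquad h_n=(\gamma2^{n/2})^{1/\alpha},\qquad b_n=\gamma h_n^{1-\alpha}.$$
Both $h_n$ and $b_n$ increase with $n$, and $h_n=2^ng_n/(2TG^{3/2})=2^{n/2}b_n$. It follows that
\begin{equation}\label{params}
\sum_n\theta_n^2=1,\qquad b_0=h_0\le\frac1{2T},\qquad \gamma\sqrt N=h_m^\alpha\le1,\qquad \sum_n\frac{h_n}{2^n\theta_n}=\frac1{2T}.
\end{equation}
For $\alpha>\frac12$ we have $G\le C_\alpha$. For $\alpha=\frac12$ we have $G=m+1$. For $\alpha<\frac12$ we have $G^{3/2}\le C_\alpha N^{1/(2\alpha)-1}$.
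So it suffices to prove a lower bound of order $\gamma$.

\paragraph{The defining function.}
A {\em block} of level $n$ is one of the $N2^{-n}$ consecutive intervals of length $2^n$ that partition $\{1,\dots,N\}$. For $n\ge1$, the left and right halves of a block $B$ are $B^-$ and $B^+$.
A point of the payoff space is $X=(y,\xi,\zeta)$, where $y\in\reals^N$ and $\zeta\in\reals$. The vector $\xi$ has a coordinate $s_B$ for each block of level at least 1, and a coordinate $v_{B,k}$ for each such block and each $k\in B^-$.

We use a finite family of affine functions $\ell_\nu(\xi)$. Each has an index $k(\nu)$ and a center $e_\nu\in\{-1,0,1\}$. In the table, $B$ ranges over the blocks of level $n\ge1$.
\begin{center}
\begin{tabular}{l|c|l}
index $k(\nu)=k$ & center $e_\nu$ & $\ell_\nu(\xi)$\\ \hline
$1\le k\le N$ & $0$ & $b_0$\\
$k\in B^+$ & $0$ & $b_n-\theta_n2^{-n/2}s_B$\\
$k\in B^-$ & $e=\pm1$ & $\theta_n(2^{-n/2}s_B+e\,v_{B,k})$
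\end{tabular}
\end{center}
Define
\begin{equation}\label{V}
V(X)=\zeta+\gamma\max_{w\in[-1,1]^N}\Big\{\inner wy-\sum_\nu\ell_\nu(\xi)^+\,(w_{k(\nu)}-e_\nu)^2\Big\}.
\end{equation}
The maximizer $w=w(X)$ is unique, and $V(0)=0$.
Let $\dot\ell_\nu$ be the linear part of $\ell_\nu$, and let $\chi_\nu$ be the indicator of $\ell_\nu(\xi)>0$. Define the vector $p(X)$ by
\begin{equation}\label{p}
\inner{p(X)}{(y',\xi',\zeta')}=\zeta'+\gamma\inner w{y'}-\gamma\sum_\nu\chi_\nu\,\dot\ell_\nu(\xi')\,(w_{k(\nu)}-e_\nu)^2 .
\end{equation}
Since $\ell_\nu(0)\ge0$ for all $\nu$,
\begin{equation}\label{star}
\inner{p(X)}X\ge V(X).
\end{equation}

\begin{lemma}\label{lem:smooth}
The function $V$ is $14$-Lipschitz, and for all $X$ and $z$,
$$V(X+z)\le V(X)+\inner{p(X)}z+111\|z\|^{1+\alpha}.$$
\end{lemma}
The proof is in the Appendix.

\paragraph{The game.}
Let $I=\{-1,1\}^N$. The rewards are affine in $i\in I$, so we express them through the mean $w\in[-1,1]^N$ of the agent's mixed action.
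Nature has three kinds of action. Coordinates that are not mentioned are zero.
\begin{itemize}
\item {\em Idle}: the reward is $0$.
\item {\em Test} $(k,\epsilon)$, with $\epsilon=\pm1$: $\ y_k=\epsilon$ and $\zeta=-\gamma\epsilon w_k$.
\item {\em Clock} $(B,\epsilon)$, with $B$ of level $n\ge1$ and $\epsilon\in\{-1,1\}^{B^-}$:
$$s_B=1,\qquad v_{B,k}=2^{-n/2}\epsilon_k\ \ (k\in B^-),\qquad y_k=-\theta_n2^{-n/2}w_k\ \ (k\in B^+).$$
\end{itemize}
Every reward has norm at most $\sqrt2$. If the mixed action $x$ has mean $w(X)$, then
\begin{equation}\label{halfspace}
\inner{p(X)}{r(x,j)}\le0\qquad\text{for all }j\in J.
\end{equation}
For Idle and Test the left side is zero. Consider Clock $(B,\epsilon)$ in \eqref{p}.
The $y$-coordinates contribute $-\gamma\theta_n2^{-n/2}\sum_{k\in B^+}w_k^2$.
The terms attached to $B^+$ contribute at most the negative of that amount.
The terms attached to $B^-$ have $\dot\ell_\nu=\theta_n2^{-n/2}(1+e_\nu\epsilon_k)\ge0$, so their contribution is nonpositive. This proves \eqref{halfspace}.

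\medskip
\noindent{\bf Proof of Theorem \ref{thm:lower}:}\ \
Let $q(X)=((\|X\|-2)^+)^2$. This function is convex, vanishes on $\cR$, and has a $2$-Lipschitz gradient. Set
$$U=V+q,\qquad P=p+\nabla q,\qquad S=\{U\le0\}.$$
Since $V(X)\ge-14\|X\|$, the set $S$ lies in $18B_2$ and is compact.

{\em Smoothness.} Let $X_0=(0,0,-1)$. By \eqref{star} and the convexity of $q$, we have $\inner{P(X)}{X-X_0}\ge U(X)+1$.
Hence $\|P(X)\|\ge1/38$ when $-\frac12\le U(X)\le0$.
By Lemma \ref{lem:smooth}, Lemma \ref{lem:level} applies with $\Lambda=48$, $C=112$ and $c=1/38$.

{\em The B-set property.} By \eqref{normal}, the only possible proximal normal at $X\in\partial S$ is $P(X)/\|P(X)\|$.
Let $x$ have mean $w(X)$, and let $r=r(x,j)$ for any $j$. By \eqref{star}, \eqref{halfspace} and the convexity of $q$,
$$\inner{P(X)}{r-X}\le-V(X)+q(r)-q(X)=-U(X)=0 .$$

{\em Nature's sequence.} Draw independent uniform signs $\epsilon_1,\dots,\epsilon_N$, and play the tests $(k,\epsilon_k)$ in the order $k=1,\dots,N$.
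For each block $B$ of level $n\ge1$, insert $\lceil Th_n/\theta_n\rceil$ copies of Clock $(B,(\epsilon_k)_{k\in B^-})$ between the last test of $B^-$ and the first test of $B^+$.
By \eqref{params} this takes at most $N+N+N/2\le T$ stages. Play Idle in the remaining stages.

Write $\br_T=(\bar y,\bar\xi,\bar\zeta)$. Whatever the agent does, $\bar s_B\ge h_n/\theta_n$ and $\bar v_{B,k}=2^{-n/2}\epsilon_k\bar s_B$.
At $\bar\xi$, the functions in the second row of the table are therefore nonpositive, and those in the third row vanish when $e=-\epsilon_k$.
Taking $w=\epsilon$ in \eqref{V} gives
$$V(\br_T)\ge\bar\zeta+\gamma\inner\epsilon{\bar y}-\gamma Nb_0 .$$
We compute the expected contribution of each stage to $T(\bar\zeta+\gamma\inner\epsilon{\bar y})$.
The agent's actions up to and including test $k$ are independent of $\epsilon_k$.
Test $k$ contributes $\gamma(1-\epsilon_kw_k)$, which has mean $\gamma$.
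A clock stage for $B$ contributes $-\gamma\theta_n2^{-n/2}\sum_{k\in B^+}\epsilon_kw_k$, which has mean $0$ because it precedes the tests of $B^+$. Thus
$$\E V(\br_T)\ge\gamma N\Big(\frac1T-b_0\Big)\ge\frac{\gamma N}{2T}\ge\frac\gamma{16}.$$
Finally, $V\le0$ on $S$ and $V$ is $14$-Lipschitz. So some choice of signs gives $\dist(\br_T,S)\ge\gamma/224$. \qed

\section{Faster Rates for Planar and Convex Targets}\label{sec:round}

\subsection{Rounding the target}
Theorem \ref{thm:upper}(i) suggests replacing $S$ by a nearby set with large interior balls.
Let $S_\rho$ be the union of all closed balls of radius $\rho$ contained in $S$. This closed set is the {\em opening} of mathematical morphology, a set version of the regularization of \cite{LL}.
The difficulty is that rounding creates new normals, for which Blackwell's condition may fail.
The next lemma shows that in the plane a slight enlargement restores it.

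\begin{lemma}\label{lem:round}
There is a constant $A=A(\alpha)\ge10$ with the following property.
Let $S\subset\reals^d$ be a B-set that satisfies Assumption \ref{ass}, and suppose that $d=2$ or that $S$ is convex.
For $\sigma>0$ with $\kappa\sigma^\alpha\le1/(2A)$, put
$$\rho=\frac{\sigma^{1-\alpha}}{4\kappa},\qquad \delta=A\kappa\sigma^{1+\alpha},\qquad K(\sigma)=S_\rho+\delta B_2 .$$
Then $K(\sigma)$ is a B-set with interior balls of radius $\rho$, and $S\subset K(\sigma)\subset S+\delta B_2$.
\end{lemma}
The proof is in the Appendix.

\begin{algorithm}[Steering toward a Rounded Target]\label{alg:round}\ \\
Play any action at stage 1. For $k\ge0$ let $\sigma_k=D2^{-k/2}$.
At the stages $2^k<t\le2^{k+1}$, use Blackwell's strategy for $K(\sigma_k)$ if $\kappa\sigma_k^\alpha\le1/(2A)$, and for $S$ otherwise. The average $\br_t$ is never reset.
\end{algorithm}

\begin{theorem}\label{thm:round}
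Let $S\subset\reals^d$ be a B-set that satisfies Assumption \ref{ass}, and suppose that $d=2$ or that $S$ is convex. Then Algorithm \ref{alg:round} guarantees
$$\dist(\br_T,S)\le\frac DT+C_\alpha\,\kappa\Big(\frac D{\sqrt T}\Big)^{1+\alpha},\qquad T\ge1 .$$
\end{theorem}
\proof Let $\Phi_T=\max\{D,T\dist(\br_T,S)\}$, so that $\Phi_1=D$. Let
$$\beta_k=\kappa D^{1+\alpha}2^{k(1-\alpha)/2}=\kappa\sigma_k^\alpha\,D2^{k/2},$$
and take $2^k<T\le2^{k+1}$.
The epochs with $\kappa\sigma_k^\alpha>1/(2A)$ come first. In these the classical bound gives $\Phi_T\le D\sqrt T\le3A\beta_k$.
In a later epoch, apply \eqref{rec} to $K(\sigma_k)$ with $\omega(h)=h^2/(2\rho)$. The two inclusions of Lemma \ref{lem:round} then give
$$\Phi_T\le\Phi_{2^k}+\frac{D^2}{2\rho}\sum_{t=2^k+1}^T\frac1t+T\delta\le\Phi_{2^k}+(2+2A)\beta_k .$$
The numbers $\beta_k$ grow geometrically, and summing them proves the bound. \qed

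Together with Theorem \ref{thm:lower}, this proof shows that Lemma \ref{lem:round} cannot hold for all B-sets with a dimension-free constant $A$.

\subsection{Three consequences of a two-by-two game}\label{sec:examples}
Let $I=J=\{-1,1\}$ and $r(i,j)=(j,\,1-ij)$, and identify mixed actions with their means.
The response $x={\rm sign}(y)$ gives the reward $(y,1-|y|)$. So the unit $\ell_1$ disc is a B-set, and so is the larger convex set
$$S^\alpha=\{U\le0\},\qquad U(a,b)=|a|^{1+\alpha}+|b|^{1+\alpha}-1 .$$
By Lemma \ref{lem:level} with $P=\nabla U$, the set $S^\alpha$ satisfies Assumption \ref{ass}.

\begin{proposition}\label{prop:example}
Consider this game with the target $S^\alpha$.
\begin{itemize}
\item[(i)] For every strategy and every $T$, some sequence gives $\dist(\br_T,S^\alpha)\ge\frac15(3T)^{-(1+\alpha)/2}$.
\item[(ii)] Run Blackwell's strategy with minimax actions and $x_1=0$. Against $j_t=(-1)^{t+1}$ it has $\dist(\br_T,S^\alpha)\ge c_\alpha T^{-\max\{\alpha,1/2\}}$ for all even $T$.
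\end{itemize}
\end{proposition}
\proof (i) Against independent uniform signs, $\br_T=(Y,1-Z)$ with $\E Z=0$ and $\E|Y|\ge(3T)^{-1/2}$. The latter follows from H\"older's inequality, since $\E Y^2=1/T$ and $\E Y^4\le3/T^2$.
Jensen's inequality gives $\E U(\br_T)\ge(3T)^{-(1+\alpha)/2}$. The function $U$ is $5$-Lipschitz on $[-1,1]\times[-2,2]$.

(ii) By induction, the total reward after $2k$ stages is $(0,2k+E_k)$, with $E_0=0$ and $E_k$ increasing.
Indeed, at stage $t=2k+1$ the agent plays $0$, so that $\br_t=(1/t,1+E_k/t)$.
The projection $(a,b)$ of this point has $0<a\le b\le1$ and $a+b\ge1$. The normal there is proportional to $(x,1)$, where $x=(a/b)^\alpha$.
The next minimax action is this $x$, and hence $E_{k+1}=E_k+x$.

Moreover, $1/t-a=x(1+E_k/t-b)\le a+xE_k/t$. So $a\ge1/(4t)$ or $xE_k\ge\frac12$. Summing over $k<T/2$ gives
$$E_{T/2}\ge\frac T2\min\Big\{(4T)^{-\alpha},\frac1{2E_{T/2}}\Big\}.$$
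The claim follows, since $\dist(\br_T,S^\alpha)=E_{T/2}/T$. \qed

Thus Theorem \ref{thm:round} is optimal, and Blackwell's strategy does not attain it. For the $\ell_{3/2}$ disc, Algorithm \ref{alg:round} has the rate $T^{-3/4}$, while Blackwell's strategy has $T^{-1/2}$.

The same game shows why we require a B-set. Give Nature two further actions, with the constant rewards $(\pm1,0)$. The $\ell_1$ disc remains a B-set.
Let $c_\pm=(\pm\frac12,\frac12)$ and $u_\pm=(\pm1,1)/\sqrt2$, and remove from the plane the two open discs of radius $\frac14$ centered at $c_\pm+u_\pm/4$.
The remaining set $S$ has interior balls. It is approachable, since it contains the $\ell_1$ disc.
Let Nature play uniform signs for $T/2$ stages, producing the average $(Y,1-Z)$. For $T/2$ more stages let her play $(\pm1,0)$, with the sign of $Y$.
Then $\br_T=c_\pm+z$ with $z=(Y,-Z)/2$, and
$$\dist(\br_T,S)\ge\tfrac14-\|z-u_\pm/4\|\ge\frac{|Y|-Z}{2\sqrt2}-2\|z\|^2 .$$
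Since $\E Z=0$ and $\E\|z\|^2\le1/T$, no strategy has a rate better than $T^{-1/2}$.

Several questions remain. In a fixed dimension $d\ge3$, our bounds place the optimal exponent between $\max\{\alpha,\frac12\}$ and $(1+\alpha)/2$.
The targets of Theorem \ref{thm:lower} have re-entrant corners, so the same gap remains for non-convex boundaries that are $C^{1,\alpha}$ from both sides.
We have also not settled the logarithmic factors at $\alpha=\frac12$ and $\alpha=1$.

\begin{thebibliography}{99}
\bibitem{ABH} J. Abernethy, P. L. Bartlett and E. Hazan. Blackwell approachability and no-regret learning are equivalent. {\em COLT}, 2011.
\bibitem{AQS} S. As Soulaimani, M. Quincampoix and S. Sorin. Repeated games and qualitative differential games: approachability and comparison of strategies. {\em SIAM J. Control Optim.}, 48, 2009.
\bibitem{BS} A. Bernstein and N. Shimkin. Response-based approachability with applications to generalized no-regret problems. {\em JMLR}, 16, 2015.
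\bibitem{black} D. Blackwell. An analog of the minimax theorem for vector payoffs. {\em Pacific J. Math.}, 6:1--8, 1956.
\bibitem{Dann} C. Dann, Y. Mansour, M. Mohri, J. Schneider and B. Sivan. Rate-preserving reductions for Blackwell approachability. arXiv:2406.07585, 2024.
\bibitem{Hou} T.-F. Hou. Approachability in a two-person game. {\em Ann. Math. Statist.}, 42, 1971.
\bibitem{Huang} R. Huang, T. Lattimore, A. Gy\"orgy and C. Szepesv\'ari. Following the leader and fast rates in linear prediction: curved constraint sets and other regularities. arXiv:1702.03040, 2017.
\bibitem{Kerdreux} T. Kerdreux, A. d'Aspremont and S. Pokutta. Projection-free optimization on uniformly convex sets. arXiv:2004.11053, 2020.
\bibitem{KS} N. N. Krasovskii and A. I. Subbotin. {\em Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{Kwon} J. Kwon. A general class of adaptive algorithms for approachability, regret and optimization. arXiv:2612.35471, 2026.
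\bibitem{LL} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. {\em Israel J. Math.}, 55, 1986.
\bibitem{LP} M. Lewicka and Y. Peres. Which domains have two-sided supporting unit spheres at every boundary point? arXiv:1810.06747, 2018.
\bibitem{Ucal} Near-optimal regret in U-calibration for every proper loss. arXiv:2612.25866, 2026.
\bibitem{PM} V. Perchet and S. Mannor. Approachability, fast and slow. {\em COLT}, 2013.
\bibitem{Shimkin} N. Shimkin. An online convex optimization approach to Blackwell's approachability. arXiv:1503.00255, 2015; {\em JMLR}, 17, 2016.
\bibitem{Spinat} X. Spinat. A necessary and sufficient condition for approachability. {\em Math. Oper. Res.}, 27, 2002.
\bibitem{ST} K. Sridharan and A. Tewari. Convex games in Banach spaces. {\em COLT}, 2010.
\end{thebibliography}

\appendix
\section*{Appendix}

{\bf Proof of Lemma \ref{lem:smooth}:}\ \
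Fix $X=(y,\xi,\zeta)$ and $z=(y',\xi',\zeta')$, and let $h=\|z\|$. For each index $k$ put
$$W_k=\sum_{\nu:\,k(\nu)=k}\ell_\nu(\xi)^+,\qquad \lambda_k=\sum_{\nu:\,k(\nu)=k}|\dot\ell_\nu(\xi')|,\qquad \mu_k=|y_k'|+4\lambda_k .$$
Let $s'_{(n)}$ and $v'_{(n)}$ collect the coordinates of $\xi'$ that belong to blocks of level $n$. Each $s_B$ affects $2^n$ indices, with coefficient $\theta_n2^{-n/2}$ and at most twice per index. By the Cauchy--Schwarz inequality and \eqref{params},
$$\|\lambda\|\le2\sum_n\theta_n\big(\|s'_{(n)}\|+\|v'_{(n)}\|\big)\le3h .$$
Hence $\|\mu\|\le13h$. Since $(w_k-e)^2\le4$, we obtain
$$|V(X+z)-V(X)|\le h+\gamma\sum_k\mu_k\le h+13\gamma\sqrt Nh\le14h .$$

Now let $w=w(X)$, and let $w+u$ be any other point of the cube. We use three facts.
\begin{itemize}
\item At $X$, the maximand in \eqref{V} is a concave quadratic, maximized over the cube at $w$. Its value at $w+u$ is therefore smaller by at least $\sum_kW_ku_k^2$.
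\item $\ell_\nu(\xi+\xi')^+\ge\ell_\nu(\xi)^++\chi_\nu\dot\ell_\nu(\xi')$.
\item $|(w_k+u_k-e)^2-(w_k-e)^2|\le4|u_k|$.
\end{itemize}
Together they give
\begin{equation}\label{remainder}
V(X+z)-V(X)-\inner{p(X)}z\le\gamma\sum_k\max_{|u|\le2}\big(\mu_k|u|-W_ku^2\big)\le\gamma\sum_k\min\Big\{2\mu_k,\frac{\mu_k^2}{4W_k}\Big\}.
\end{equation}

We next show that few of the $W_k$ are small. Let $B$ be a block of level $n\ge1$.
If $\theta_n2^{-n/2}s_B\le b_n/2$, then $W_k\ge b_n/2$ for all $k\in B^+$.
Otherwise, adding the two functions in the third row of the table gives $W_k\ge b_n$ for all $k\in B^-$.
So one half of $B$ has all $W_k\ge b_n/2$. Start from the whole interval and pass repeatedly to the other half.
As $b_n$ is increasing, for each $0\le n<m$ we obtain a block of level $n$ outside which $W_k\ge b_{n+1}/2$.

Suppose that $h_n\le h\le h_{n+1}$. In \eqref{remainder}, use the first bound inside this block and the second outside it. The result is at most
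$$26\gamma2^{n/2}h+\frac{85\gamma h^2}{b_{n+1}}=26h_n^\alpha h+85h_{n+1}^{\alpha-1}h^2\le111h^{1+\alpha}.$$
If $h\le h_0$, use the second bound for all $k$, with $W_k\ge b_0$, to get $43h_0^{\alpha-1}h^2\le43h^{1+\alpha}$.
If $h\ge h_m$, use the first bound for all $k$ to get $26h_m^\alpha h\le26h^{1+\alpha}$. \qed

\noindent{\bf Proof of Lemma \ref{lem:round}:}\ \
Let $\psi(\lambda)=\frac23\lambda-\lambda^\alpha$ and $M_0=(3/2)^{1/(1-\alpha)}$. Then $\psi\ge-M_0$ on $[0,M_0]$, and $\psi\ge0$ beyond $M_0$. Define
$$M=1+\max\{\lambda:\psi(\lambda)\le1+2M_0\},\qquad A=10M^2 .$$
Write $K=K(\sigma)$ and $g=\kappa\sigma^{1+\alpha}=\delta/A$. The restriction on $\sigma$ gives $\delta\le\sigma/2$ and $\rho\ge A\sigma/2\ge M_0\sigma\ge g$.

Let $s\in S$ and $n=n(s)$. If $\|z+(\rho+g)n\|\le\rho$, then $\inner nz\le-g$ and $\inner nz\le-\|z\|^2/(4\rho)$.
The first inequality gives $\inner nz\le-\kappa\|z\|^{1+\alpha}$ when $\|z\|\le\sigma$, and the second gives it when $\|z\|\ge\sigma$.
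So the ball of radius $\rho$ about $s-(\rho+g)n$ lies in $S$. Hence
\begin{equation}\label{open}
S_\rho\subset S\subset S_\rho+gB_2 ,
\end{equation}
which proves the two inclusions. The set $K$ is a union of balls of radius $\rho+\delta$, so it has interior balls of radius $\rho$.
If $S$ is convex, then $K$ is convex and contains $S$, so it is a B-set.

Now let $d=2$, and let $u$ be a proximal normal to $K$ at $e$. We must show that $\val(u)\le\inner ue$.
The point $e$ lies in a disc of radius $\rho+\delta$ in $K$, whose concentric disc $Q_0$ of radius $\rho$ lies in $S$. The normal $u$ must be radial for these discs.
Apply the same rigid motion to the target and to the rewards, so that
$$u=(0,1),\qquad e=(0,\delta),\qquad Q_0\text{ is centered at }(0,-\rho).$$
Thus $0\in S$. Also $\dist(e,S_\rho)=\delta$, and \eqref{open} gives $\dist(e,S)\ge\delta-g>\delta/2$.
For the rest of the proof, $(x,y)$ denotes planar coordinates.

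\medskip
{\em Step 1. If $a\notin S$ and $\|a-e\|\le M\sigma$, then the segment $[e,a]$ misses $S$.}

Suppose that $s\in S$ lies on the segment. Put $n=n(s)$ and $R=M\sigma$.
Since $a\notin S$, we have $\inner n{a-s}>-\kappa\|a-s\|^{1+\alpha}$. The vector $e-s$ points in the opposite direction, so $\inner n{e-s}\le\kappa R^{1+\alpha}$.
Let $e'=e-\frac\delta2n$. Then $\|e'-s\|\le2R$, and since $\delta/2\ge5\kappa R^{1+\alpha}$,
$$\inner n{e'-s}\le-4\kappa R^{1+\alpha}\le-\kappa\|e'-s\|^{1+\alpha}.$$
Hence $e'\in S$, which contradicts $\dist(e,S)>\delta/2$.

\medskip
{\em Step 2. There are low points outside $S$ on both sides of the origin.}

Fix a small angle $\varphi>0$. Let $Q_\pm$ be the disc of radius $\rho$ centered at $\rho(\pm\sin\varphi,-\cos\varphi)$.
Its center is at distance less than $\rho+\delta$ from $e$. Since $\dist(e,S_\rho)=\delta$, the disc $Q_\pm$ is not contained in $S$.
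Choose $a_\pm=(x_\pm,y_\pm)\in Q_\pm\setminus S$, and put $R_\pm=\|a_\pm\|$. As $a_\pm\in Q_\pm\setminus Q_0$,
$$y_\pm\cos\varphi\mp x_\pm\sin\varphi\le-\frac{R_\pm^2}{2\rho}<y_\pm .$$
If $\pm x_\pm\le0$, this would give both $y_\pm<0$ and $y_\pm\cos\varphi<y_\pm$, which is impossible. Therefore
\begin{equation}\label{low}
x_-<0<x_+,\qquad -\frac{R_\pm^2}{2\rho}<y_\pm\le|x_\pm|\tan\varphi-\frac{R_\pm^2}{2\rho}.
\end{equation}

\medskip
{\em Step 3. For small $\varphi$, $\|a_\pm-e\|\le M\sigma$.}

Let $n=(n_1,n_2)=n(0)$. The point $e-\frac\delta2n$ is outside $S$ and has norm at most $\sigma$. So $\delta n_2-\delta/2>-g$, which gives $n_2\ge\frac13$.
Next, $n_1x_\pm+n_2y_\pm>-\kappa R_\pm^{1+\alpha}$. Divide these two inequalities by $|x_\pm|$ and add them, so that $n_1$ cancels. With \eqref{low} and the value of $\rho$, this yields
$$\sum_\pm\frac{R_\pm}{|x_\pm|}\,\psi(R_\pm/\sigma)\le\frac{2\tan\varphi}{\kappa\sigma^\alpha}\le1$$
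for small $\varphi$.
A negative term has $R_\pm\le M_0\sigma\le\rho$. In that case \eqref{low} gives $|y_\pm|\le R_\pm/2$, so $R_\pm/|x_\pm|\le2$, and the term is at least $-2M_0$.
Each of the two terms is therefore at most $1+2M_0$. Since $R_\pm/|x_\pm|\ge1$, we get $\psi(R_\pm/\sigma)\le1+2M_0$. Thus $R_\pm\le(M-1)\sigma$, and the claim follows from $\delta\le\sigma$.

\medskip
{\em Step 4. The set $S$ has a nearly vertical proximal normal between $a_-$ and $a_+$.}

Let $\Omega$ consist of the points with $x_-\le x\le x_+$ and $y\ge-M\sigma$ that lie on or below the broken line $a_-,e,a_+$.
Let $f(x)=2\tan\varphi\,(\sqrt{x^2+\tau^2}-\tau)$, with $\tau>0$ so small that $f(x_\pm)\ge|x_\pm|\tan\varphi$. By \eqref{low}, $f(x_\pm)>y_\pm$.
Let $s=(x,y)$ maximize $y-f(x)$ over the compact set $S\cap\Omega$. This set contains $0$, so the maximum is nonnegative.
Hence $s$ lies neither on the bottom of $\Omega$ nor on its vertical sides. By Steps 1 and 3 it does not lie on the broken line.

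So $s$ is a local maximizer over $S$ of the smooth function $y-f(x)$. It follows that $u_\varphi=(-f'(x),1)$ is a positive multiple of a proximal normal to $S$ at $s$.
We have $|f'|\le2\tan\varphi$ and $|x|\le M\sigma$. For small $\varphi$ we also have $y\le\delta$, by \eqref{low}. Since $S$ is a B-set,
$$\val(u_\varphi)\le\inner{u_\varphi}s\le\delta+2M\sigma\tan\varphi .$$
Let $\varphi\to0$. Then $u_\varphi\to u$, and by continuity $\val(u)\le\delta=\inner ue$. \qed

\end{document}
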